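\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,float}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}

\title{Optimal Differential Privacy on Affine Manifolds:\\ Log-Concave Noise Confined to the Query Subspace}
\author{Claude}
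\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang, Yuan and Shi determined when structured Gaussian or Laplace noise makes a linear query differentially private over an affine manifold. In this paper, we pass from these two families to all mechanisms. Fix an even convex loss, and require a mechanism to meet every privacy budget that a given even log-concave scalar noise meets. This requirement includes Lipschitz privacy and Gaussian privacy at all adjacency levels. We prove that the least worst-case loss is attained by adding log-concave noise supported on the image of the tangent space of the manifold. Together with an exact privacy condition for arbitrary noise, this gives a necessary and sufficient condition for a privacy requirement and an accuracy level to be jointly achievable. When only one budget $(\epsilon,\delta)$ is imposed, noise of the same form is optimal in every norm up to a factor $1+O(\theta\log(1/\theta))$ as $\theta=\epsilon+2\delta\to0$, uniformly in the dimension, the manifold and the query. For the mean-square error the factor is $1+O(\theta^2\log(1/\theta))$, which is sharp up to the logarithm. Laplace and $K$-norm noises do not suffice: they are already suboptimal for four agents with a public sum. The results are applied to the release of output trajectories of linear systems.
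\end{abstract}

\section{Introduction}

Differential privacy \cite{dmns} limits what a randomized answer reveals about its input, and the limit is paid for in accuracy. For a vector-valued query the price depends on the whole shape of the randomization. One would therefore like a class of mechanisms whose privacy can be decided exactly and outside which nothing can be gained.

Linear dynamical systems give this question a particular geometry. Trajectories obey the state equation, and consensus iterations conserve a sum, so the data lie on an affine manifold known to the adversary. Ren, Wang, Yuan and Shi \cite{ren} defined adjacency on such manifolds. Their Theorems 1 and 2 state that $\Fb\xb+\Lambda\eta$, with $\eta$ standard Gaussian or Laplace, is private if and only if $\Lambda$ satisfies a rank condition and a sensitivity bound. Two questions remain.
\begin{itemize}
\item Which privacy and accuracy levels can be reached when the noise has another distribution, or when the mechanism is not additive?
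\item The designs of \cite{ren} confine the noise to the smallest subspace allowed by the rank condition. Does this cost accuracy? Projection settles the question for Euclidean error, but a projection can increase other norms.
\end{itemize}
Our contributions are the following.
\begin{itemize}
\item[(i)] We extend Theorems 1 and 2 of \cite{ren} to all log-concave noises (Proposition \ref{prop:lc}). For arbitrary noise, we give a necessary and sufficient condition for being as private as a scalar reference noise (Theorem \ref{thm:cond}).
\item[(ii)] Our main result is that, under this requirement and for every even convex loss, an additive log-concave noise on the smallest admissible subspace is exactly optimal among all mechanisms (Theorem \ref{thm:main}). No relation between the loss and the adjacency is assumed.
\item[(iii)] For a single small budget $(\epsilon,\delta)$, the same class is optimal up to an explicit factor that tends to one and depends only on the budget (Theorem \ref{thm:single}).
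\item[(iv)] We show that the class cannot be reduced to Laplace or $K$-norm noises (Proposition \ref{prop:norm}), and obtain the form of an optimal mechanism for output trajectories (Corollary \ref{cor:control}).
\end{itemize}

\noindent{\bf Related Work}. Noise that respects linear invariants is constructed in \cite{gao,lafferty,ren}. For general linear queries, the $K$-norm mechanism and its refinements are optimal in Euclidean error up to polylogarithmic factors \cite{ht,bdkt,ntz}. Correlated Gaussian noise is nearly optimal among unbiased mechanisms \cite{nt}, and Gaussian noise is optimal for Euclidean sensitivity and small $\delta$ as the dimension tends to infinity \cite{wei}.

The exact optimality results known to us need special geometry. Staircase noise is optimal under pure privacy for scalar queries \cite{gv}, and for vector queries when the loss is a monotone function of the sensitivity norm \cite{ksw,mda}. Koufogiannis, Han and Pappas \cite{khp} found the optimal noise for mean-square error under $\ell_1$- and $\ell_2$-Lipschitz privacy; theirs is the closest predecessor of Theorem \ref{thm:main}. Scalar predecessors of Theorem \ref{thm:single} are the high-privacy optimality of truncated Laplace noise \cite{gdgk} and the Schr\"odinger mechanisms of \cite{alghamdi}. Exact conditions for scalar log-concave noise appear in \cite{vinterbo}. The guarantees generated by a log-concave reference are the infinitely divisible trade-off functions of Awan and Dong \cite{ad}, and Theorem \ref{thm:cond} is an infinitesimal form of the group privacy arguments of \cite{drs,ad}.

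The proof of Theorem \ref{thm:main} builds on two ideas. Brascamp and Lieb \cite{bl} proved that ground states in convex potentials are log-concave by iterating operations that preserve log-concavity. Fathi, Gozlan and Prod'homme \cite{fgp} alternated the inequalities of Pr\'ekopa and H\"older along a fixed-point iteration in entropic transport. We apply this alternation to a nonlinear power iteration, in the spirit of \cite{boyd}, for functionals designed to encode the privacy constraints. The reduction to additive noise is the classical Hunt--Stein averaging argument; see \cite{bdkt} for a version in differential privacy.

\medskip
\noindent{\bf Paper Organization}. Section \ref{sec:prob} sets up the problem and Section \ref{sec:results} states the main results. Section \ref{sec:design} describes the construction behind them. Section \ref{sec:control} treats linear systems, and Section \ref{sec:conc} concludes. The proofs are in the Appendices.

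\medskip
\noindent{\bf Notation}. We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, $\partial_s=s\cdot\nabla$, and $\Lambda^\dag=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$. Convolution is $*$, relative entropy is $\KL$, and logarithms are natural. The Laplace law of scale $\sigma$ is $\mathcal L(0,\sigma)$. A function is log-concave if it equals $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. A law is log-concave if it has a log-concave density on some affine subspace. The class $\cT$ consists of the $C^1$ functions with values in $[0,1]$ and bounded gradient.

\section{Problem Definition}\label{sec:prob}

\subsection{Differential Privacy over Affine Manifolds}

Let $\Cd=\{\xb\in\R^n:\Db\xb+\mathbf b=0\}$, where $\Db$ has full row rank, and let $\Fb\in\R^{m\times n}$. Suppose the columns of $\Db$ indexed by a set $\mathrm d$ form a nonsingular matrix, and let $i\notin\mathrm d$. There is a unique $g_{\mathrm d,i}\in\ker\Db$ that vanishes outside $\mathrm d\cup\{i\}$ and has $i$-th entry one. Let $\cG$ be the set of all vectors $\pm g_{\mathrm d,i}$. In this notation, $\xb,\xb'\in\Cd$ are $\mu$-adjacent in the sense of \cite[Definition 4]{ren} when $\xb-\xb'=tg$ for some $g\in\cG$ and $t\in[0,\mu]$. Put
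\[
\cS=\Fb\cG,\qquad W=\Fb\ker\Db,\qquad r=\dim W .
\]
Then $\cS=-\cS$, and $\cS$ spans the \emph{query subspace} $W$. We assume $r\ge1$ and fix $\bar\Lambda\in\R^{m\times r}$ with range $W$.

\begin{definition}
A mechanism $\M$ is a Markov kernel from $\Cd$ to $\R^m$. It is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency, or $(\epsilon,\delta,\mu)$-private, if
$\PP(\M(\xb)\in B)\le e^\epsilon\PP(\M(\xb')\in B)+\delta$
for all Borel sets $B$ and all $\mu$-adjacent $\xb,\xb'$.
\end{definition}

A mechanism is \emph{additive} if $\M(\xb)=\Fb\xb+\gamma$, where the law of $\gamma$ does not depend on $\xb$. By approximation of indicators, it is $(\epsilon,\delta,\mu)$-private if and only if
\begin{equation}\label{eq:test}
\E\phi(\gamma+ts)\le e^\epsilon\,\E\phi(\gamma)+\delta\qquad\forall\,\phi\in\cT,\ s\in\cS,\ t\in[0,\mu].
\end{equation}

\begin{definition}
A loss is an even, convex, lower semicontinuous function $c:\R^m\to[0,\infty]$ with $c(y)\to\infty$ as $|y|\to\infty$. The risk of $\M$ is $\sup_{\xb\in\Cd}\E\,c(\M(\xb)-\Fb\xb)$.
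\end{definition}

Examples are $\|y\|^k$ for any norm and $k\ge1$. The value $+\infty$ allows hard bounds on the error.

\subsection{Agents with a Public Sum: A Motivating Example}

\noindent{\bf Example 1.} Let $\Db=\mathbf 1_n^\top$ and $\Fb=\mathbf I_n$, as when the states of an average consensus network are published. Then $\cS=\{\mathbf e_i-\mathbf e_j:i\ne j\}$ and $W=\mathbf 1_n^\perp$. For any constants $b_A$, noise with density on $W$ proportional to
\begin{equation}\label{eq:example}
\exp\Big(-\max_{\emptyset\ne A\subsetneq\{1,\dots,n\}}\Big(b_A+\sum_{i\in A}y_i\Big)\Big)
\end{equation}
is $(\mu,0,\mu)$-private for every $\mu$. The choice $b_A=0$ is the $K$-norm mechanism of \cite{ht}. The symmetry of the problem suggests that it minimizes the mean-square error. Section \ref{sec:norm} shows that this fails for every $n\ge4$, and that no structured Laplace noise is optimal either. The improving noise has the form \eqref{eq:example}, so it is still log-concave.\hfill$\square$

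\subsection{Privacy Relative to a Reference Noise}

A \emph{reference noise} is a real random variable $\zeta$ with an even log-concave density. Its privacy curve is
\[
\delta_\zeta(\epsilon,\mu)=\sup_B\big\{\PP(\zeta+\mu\in B)-e^\epsilon\PP(\zeta\in B)\big\}.
\]

\begin{definition}\label{def:zeta}
A mechanism is $\zeta$-private if it is $(\epsilon,\delta_\zeta(\epsilon,\mu),\mu)$-private for all $\epsilon\ge0$ and $\mu>0$.
\end{definition}

For $\zeta\sim\mathcal N(0,\sigma^2)$, this is $(\mu/\sigma)$-Gaussian differential privacy \cite{drs} at every adjacency level $\mu$. For $\zeta\sim\mathcal L(0,\sigma)$, it is Lipschitz privacy, that is, $(\mu/\sigma,0,\mu)$-privacy for every $\mu$; see Appendix \ref{app:suff}. The mechanisms of \cite{ren} are of this kind. By Theorems 1 and 2 there, they are $\zeta$-private for these two references, with $1/\sigma$ equal to their sensitivities $\Delta_{\mathcal N}$ and $\Delta_{\mathcal L}$.

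\section{Differential Privacy Conditions and Optimality on Manifolds}\label{sec:results}

\subsection{Additive Mechanisms}

We begin with an elementary extension of the conditions of \cite{ren}.

\begin{proposition}\label{prop:lc}
Let $\Lambda$ have full column rank, let $\eta$ have a log-concave density $p$, and let $\epsilon\ge0$, $0\le\delta<1$. Then $\Fb\xb+\Lambda\eta$ is $(\epsilon,\delta,\mu)$-private if and only if
\[
W\subseteq\operatorname{range}\Lambda\qquad\text{and}\qquad
\max_{s\in\cS}\int\big(p(y)-e^\epsilon p(y+\mu\Lambda^\dag s)\big)_+dy\le\delta .
\]
\end{proposition}

For the standard Gaussian density, the integral is the quantity $\kappa(\epsilon,\mu|\Lambda^\dag s|)$ of \cite{ren}. For the standard Laplace density, it vanishes exactly when $\mu\|\Lambda^\dag s\|_1\le\epsilon$. These cases are Theorems 1 and 2 of \cite{ren}.

For an arbitrary noise $\gamma$ with law $P$, define its \emph{profile}
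\begin{equation}\label{eq:psi}
\psi_\gamma(s,a)=\psi_P(s,a):=\sup_{\phi\in\cT}\E\big[\partial_s\phi(\gamma)-a\phi(\gamma)\big]\in[0,\infty],\qquad s\in\R^m,\ a\ge0 .
\end{equation}
If $\gamma$ has a density $p$ with integrable weak gradient, integration by parts gives
\begin{equation}\label{eq:psidens}
\psi_\gamma(s,a)=\int(-\partial_sp-ap)_+ .
\end{equation}
For a reference noise we write $\psi_\zeta(a)=\psi_\zeta(1,a)$. This is finite by Lemma \ref{lem:ref}.

\begin{theorem}\label{thm:cond}
For any random vector $\gamma$, the mechanism $\Fb\xb+\gamma$ is $\zeta$-private if and only if
\begin{equation}\label{eq:cond}
\psi_\gamma(s,a)\le\psi_\zeta(a)\qquad\forall\,s\in\cS,\ a\ge0 .
\end{equation}
\end{theorem}

\subsection{General Mechanisms}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\zeta$ be a reference noise, $c$ a loss, and $R<\infty$. The infimum of the risk over all $\zeta$-private mechanisms is at most $R$ if and only if there is a random vector $\eta$ with an even log-concave density on $\R^r$ such that $\gamma=\bar\Lambda\eta$ satisfies \eqref{eq:cond} and $\E c(\gamma)\le R$.

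In particular, whenever the infimum is finite, it is attained by a mechanism $\Fb\xb+\bar\Lambda\eta$ with $\eta$ even and log-concave.
\end{theorem}

The competing mechanisms may be biased, may depend on the data in any way, and may have outputs outside $\Fb\Cd$. The optimal mechanism in Theorem \ref{thm:main} is unbiased, and its output always lies in $\Fb\Cd$. Thus consistency with the public constraint costs nothing, whatever the loss.

\subsection{A Single Privacy Budget}

If only one triple $(\epsilon,\delta,\mu)$ is imposed, staircase noise shows that log-concave noise need not be exactly optimal \cite{gv}. The next result bounds the possible gain, uniformly over all geometries. Fix any norm $\|\cdot\|$ on $\R^m$ and any $k\in[1,\infty)$, and let
\[
\err(\M)=\sup_{\xb\in\Cd}\big(\E\|\M(\xb)-\Fb\xb\|^k\big)^{1/k}.
\]

\begin{theorem}\label{thm:single}
Let $\epsilon,\delta\ge0$ and $\mu>0$, with $\theta:=\epsilon+2\delta\in(0,1/e]$. Put $\omega=\int_0^1e^{\epsilon t}dt$. Among the noises satisfying
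\begin{equation}\label{eq:single}
\psi_\gamma(\mu s,\epsilon)\le\delta/\omega\qquad\forall\,s\in\cS,
\end{equation}
the least value of $\E\|\gamma\|^k$ is attained by some $\gamma^\star=\bar\Lambda\eta$, where $\eta$ has an even log-concave density. The mechanism $\M^\star(\xb)=\Fb\xb+\gamma^\star$ is $(\epsilon,\delta,\mu)$-private, and every $(\epsilon,\delta,\mu)$-private mechanism $\M$ satisfies
\begin{equation}\label{eq:gap1}
\err(\M)\ge\big(1-10\,\theta\log(e/\theta)\big)\err(\M^\star).
\end{equation}
For the Euclidean norm and $k=2$,
\begin{equation}\label{eq:gap2}
\err(\M)^2\ge\big(1-35\,\theta^2\log(e/\theta)\big)\err(\M^\star)^2 .
\end{equation}
\end{theorem}

These bounds are informative only for small $\theta$, but they need no relation among $\epsilon$, $\delta$ and the dimension. The order $\theta^2$ in \eqref{eq:gap2} cannot be improved. Indeed, take $m=1$, $\cS=\{\pm1\}$, $\mu=1$ and $\delta=0$. Then $\err(\M^\star)^2=2/\epsilon^2$ by the optimality of Laplace noise under Lipschitz privacy \cite{khp}, while staircase noise has mean-square error $2/\epsilon^2-1/12+O(\epsilon^2)$ \cite{gv}.

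The proofs of Theorems \ref{thm:cond}--\ref{thm:single} use only that $\cG$ is bounded, symmetric and spans $\ker\Db$. The theorems therefore also cover unconstrained data with adjacency defined by any norm.

\section{Geometrically Structured Mechanism Design}\label{sec:design}

\subsection{Log-Concave Noise Design}

Theorems \ref{thm:main} and \ref{thm:single} rest on the following comparison, which holds for all directions and thresholds at once.

\begin{proposition}\label{prop:compare}
Let $c$ be a loss and $P$ a symmetric law on $\R^m$ with $\int c\,dP<\infty$. There is a symmetric log-concave law $Q$ supported in $W$ such that
\[
\int c\,dQ\le\int c\,dP,\qquad \psi_Q(s,a)\le\psi_P(s,a)\quad\forall\,s\in W,\ a\ge0 .
\]
\end{proposition}

To construct $Q$, we replace the profile by functionals that involve no derivatives. Fix $\alpha>1$ and finitely many $s_i\in W$, $a_i\ge0$, $h_i>0$. For nonnegative functions $u$ on $\R^m$ or on $W$, and for probability densities $p$ on $W$, define
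\begin{equation}\label{eq:G}
\cA_iu(y)=\frac1{2h_i}\int_{-h_i}^{h_i}e^{-\alpha a_i|t|}u(y+ts_i)\,dt,\qquad
G_i(p)=\int_W(\cA_ip^\alpha)^{1/\alpha}.
\end{equation}
A bound on the profile gives a bound on $G_i$ for any density. For log-concave densities, the implication can be reversed as $\alpha\to\infty$ and $h_i\to0$. Both steps are carried out in Appendix \ref{app:compare}. The advantage of $G_i$ is that the associated Lagrangian is minimized by the following iteration.

\begin{algorithm}[H]
{\bf Input} A finite Lipschitz loss $c$, a number $\tau>0$, the operators $\cA_i$, and weights $\nu_i\ge0$.
\begin{itemize}
\item[1.] Set $V_0=c/\tau$ on $\R^m$.
\item[2.] Given $V_l$, compute $B[V_l]$, where $B[V]:=\sum_i\nu_i\,\cA_i\big[(\cA_ie^{-\alpha V})^{-(\alpha-1)/\alpha}\big]$.
\item[3.] Let $V_{l+1}(y)$ be the unique $v\ge c(y)/\tau$ with $(\tau v-c(y))\,e^{(\alpha-1)v}=B[V_l](y)$. Return to step 2.
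\end{itemize}
{\bf Output} $V=\lim_lV_l$, and the density on $W$ proportional to $e^{-V}$.
\caption{Log-Concave Noise Design Iteration}\label{alg}
\end{algorithm}

For $z\in W^\perp$ and a probability density $p$ on $W$ with finite first moment, let
\[
L_z(p)=\int_Wc(y+z)p(y)\,dy+\tau\int_Wp\log p+\sum_i\nu_iG_i(p).
\]

\begin{proposition}\label{prop:alg}
The iterates of Algorithm \ref{alg} increase to an even convex function $V$, and $V-c/\tau$ is bounded. Put $\lambda(z)=-\tau\log\int_We^{-V(y+z)}dy$, and let $q_z$ be the density on $W$ proportional to $e^{-V(\cdot+z)}$. Then for all $p$ and $z$ as above,
\begin{equation}\label{eq:ground}
L_z(p)\ge\lambda(z)+\tau\KL(p\,\|\,q_z),\qquad L_z(q_z)=\lambda(z)\ge\lambda(0).
\end{equation}
\end{proposition}

The law $Q$ is a weak limit of outputs of Algorithm \ref{alg}. The weights come from convex duality, and we make no claim about running time.

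\subsection{Limits of Laplace and $K$-Norm Designs}\label{sec:norm}

Let $K=\operatorname{conv}\cS$, and let $\|\cdot\|_K$ be the norm on $W$ with unit ball $K$.

\begin{proposition}\label{prop:norm}
Let $\zeta\sim\mathcal L(0,1)$ and $c=\|\cdot\|^k$. Suppose that a noise with density on $W$ proportional to $e^{-V}$ is optimal among $\zeta$-private mechanisms, and that $V$ is a norm. Then $V=\|\cdot\|_K$, and $c$ has the same average over every facet of $K$.
\end{proposition}

In particular, structured Laplace noise on $W$ can be optimal only if $K$ is a linear image of the $\ell_1$ ball of $\R^r$.

\medskip
\noindent{\bf Example 1 (continued).} Here $K=\{y\in W:\|y\|_1\le2\}$. Its facets are the sets $\Delta_A-\Delta_{A^c}$, where $\Delta_A$ is the probability simplex on the coordinates in $A$. The average of $|y|^2$ over such a facet is
\[
\frac2{|A|+1}+\frac2{n-|A|+1}.
\]
The values for $|A|=1$ and $|A|=2$ differ by $\frac13-\frac2{n(n-1)}$, which is positive for $n\ge4$. Hence no norm on $W$ gives an optimal noise for the mean-square error. The proof of Proposition \ref{prop:norm} shows that a small change of one constant $b_A$ in \eqref{eq:example} improves on the $K$-norm mechanism. Noise not supported in $W$ is not optimal either, since orthogonal projection of the output onto $\Cd$ strictly lowers its error.\hfill$\square$

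\section{Differentially Private Control Systems}\label{sec:control}

Consider $\xb(t+1)=\Ab\xb(t)+\mathbf B\mathbf u(t)$ with state in $\R^{n_x}$ and a fixed public input sequence. The outputs $\Cb\xb(0),\dots,\Cb\xb(T-1)$ are to be released. As observed in \cite{ren}, the state trajectories form an affine manifold, and $\Fb=\mathbf I_T\otimes\Cb$. The subspace $W$ is the range of $\mathbf O_T=[\Cb;\Cb\Ab;\dots;\Cb\Ab^{T-1}]$. Taking $\bar\Lambda=\mathbf O_T$ in Theorems \ref{thm:main} and \ref{thm:single} gives the following.

\begin{corollary}\label{cor:control}
Suppose $\operatorname{rank}\mathbf O_T=n_x$. For any reference $\zeta$ and any loss on output trajectories, the least risk of a $\zeta$-private mechanism, if finite, is attained by
\[
\hat{\mathbf y}(t)=\Cb\xb(t)+\Cb\Ab^t\eta,\qquad t=0,\dots,T-1,
\]
where $\eta$ has an even log-concave density on $\R^{n_x}$. For a single budget, the mechanism $\M^\star$ of Theorem \ref{thm:single} has the same form.
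\end{corollary}

This is the architecture proposed in \cite{ren}, with a log-concave vector in place of the Gaussian one. It is causal and draws one random vector at time zero. Yet no $\zeta$-private mechanism does better, even one that sees the whole trajectory in advance. This applies, for example, to the expected peak error $\E\max_t|\hat{\mathbf y}(t)-\Cb\xb(t)|$.

\section{Conclusions}\label{sec:conc}

For linear queries over affine manifolds, log-concave noise on the query subspace is exactly optimal when privacy is prescribed by a reference noise. It is asymptotically optimal, uniformly in the geometry, when one small budget is prescribed. We leave open whether the optimal noise can be computed efficiently, whether the logarithm in \eqref{eq:gap2} is needed, and whether the gap in \eqref{eq:gap1} is of order $\theta^2$ for every norm.

\appendix
\section*{Appendix}

We use the following classical facts.
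\begin{itemize}
\item[(F1)] If $u(y,t)$ is jointly log-concave, then $\int u(y,t)\,dt$ is log-concave \cite{prekopa}. By H\"older's inequality, sums and integrals of log-convex functions are log-convex.
\item[(F2)] A weak limit of log-concave laws is a log-concave law \cite{borell74,borell75}.
\item[(F3)] Let $J,G_1,\dots,G_j$ be real convex functions on a convex set $\mathcal P$. Suppose some point satisfies $G_i<C_i$ for all $i$, and $J^\star=\inf\{J:G_i\le C_i\ \forall i\}$ is finite. Then there are $\nu_i\ge0$ with $J^\star=\inf_{\mathcal P}\{J+\sum_i\nu_i(G_i-C_i)\}$ \cite[Section 8.3]{luenberger}.
\end{itemize}

\section{Proofs of Proposition \ref{prop:lc} and Theorem \ref{thm:cond}}

\subsection{Proof of Proposition \ref{prop:lc}}

If some $s\in\cS$ is outside the range of $\Lambda$, then $\Lambda\eta$ and $\Lambda\eta+\mu s$ lie in disjoint affine subspaces, which is incompatible with $\delta<1$. Otherwise $W\subseteq\operatorname{range}\Lambda$. Privacy is then equivalent to
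\[
\int\big(p(y)-e^\epsilon p(y+tv)\big)_+dy\le\delta\qquad\forall\,v\in\Lambda^\dag\cS,\ t\in[0,\mu].
\]
Where the integrand is positive, $p(y+tv)<p(y)$, so log-concavity gives $p(y+\mu v)\le p(y+tv)$. Hence the integral is largest at $t=\mu$.\hfill$\square$

\subsection{Technical Lemmas}

Given $\gamma$, $s$ and $\phi\in\cT$, put $u(t)=\E\phi(\gamma+ts)$. This function is $C^1$. Since $\cT$ is invariant under translation,
\begin{equation}\label{eq:ode}
u'(t)\le au(t)+\psi_\gamma(s,a),\qquad\text{and so}\qquad
u(t)\le e^{at}u(0)+\psi_\gamma(s,a)\int_0^te^{av}dv\quad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:profile}
(a) The profile is convex and weakly lower semicontinuous in the law, and $\psi_{P*P'}\le\psi_P$ for every law $P'$.
(b) We have $\psi_{-\gamma}(s,a)=\psi_\gamma(-s,a)$, and $\psi_{t\gamma}(s,a/t)=\psi_\gamma(s,a)/t$ for $t>0$.
(c) If $\gamma$ lies in a linear subspace that does not contain $s$, then $\psi_\gamma(s,a)=\infty$.
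\end{lemma}

\noindent\emph{Proof.} The profile is a supremum of integrals of bounded continuous functions, and $\cT$ is invariant under translations, reflection and dilations. This gives (a) and (b). For (c), take a linear form $\ell$ that vanishes on the subspace and has $\ell(s)=1$. With $\phi=(1+\sin(j\ell))/2$, the expectation in \eqref{eq:psi} is $(j-a)/2$, and $j$ is arbitrary.\hfill$\square$

\medskip
Let $f$ and $H$ be the density and distribution function of $\zeta$.

\begin{lemma}\label{lem:ref}
For every $z\le0$ with $H(z)>0$ there is $a\ge0$ with $aH(z)+\psi_\zeta(a)\le f(z)$. Moreover, $\psi_\zeta(a)\le f(0)$ for all $a\ge0$.
\end{lemma}

\noindent\emph{Proof.} The point $z$ is interior to the support of $f$. Since $f$ is even and $z\le0$, the function $\log f$ has a supergradient $a\ge0$ at $z$. Then $f(x)e^{-ax}$ is nondecreasing to the left of $z$ and nonincreasing to the right. The distribution $f'-af$ is therefore a finite signed measure that is nonnegative on $(-\infty,z)$, nonpositive on $(z,\infty)$, and has no atom at $z$. For $\phi\in\cT$,
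\[
\int(-\phi'-a\phi)f=\int\phi\,d(f'-af)\le f(z)-aH(z).
\]
By symmetry, the supremum of the left side is $\psi_\zeta(a)$. At $z=0$ we may take $a=0$, and $\psi_\zeta$ is nonincreasing. This gives the second claim.\hfill$\square$

\subsection{Proof of Necessity in Theorem \ref{thm:cond}}

Applying \eqref{eq:ode} to $\zeta$ gives $\delta_\zeta(at,t)\le\psi_\zeta(a)\int_0^te^{av}dv$. If $\Fb\xb+\gamma$ is $\zeta$-private and $s\in\cS$, it follows that
\[
u(t)\le e^{at}u(0)+\psi_\zeta(a)\int_0^te^{av}dv\qquad(t>0).
\]
Subtract $u(0)$, divide by $t$ and let $t\downarrow0$. We get $u'(0)-au(0)\le\psi_\zeta(a)$ for every $\phi\in\cT$, which is \eqref{eq:cond}.

\subsection{Proof of Sufficiency in Theorem \ref{thm:cond}}\label{app:suff}

By approximation, it is enough to check \eqref{eq:test} for $\phi$ with values in a compact subset of $(0,1)$. If $u(t)\le1/2$, then \eqref{eq:cond}, \eqref{eq:ode} and Lemma \ref{lem:ref} at $z=H^{-1}(u(t))$ give
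\[
u'(t)\le f\big(H^{-1}(u(t))\big).
\]
If $u(t)>1/2$, using $1-\phi$ and $-s$ in \eqref{eq:psi} gives $u'(t)\le a(1-u(t))+\psi_\zeta(a)$. The same bound follows because $f$ is even. Thus $(H^{-1}\circ u)'\le1$. With $z_0=H^{-1}(u(0))$ and $t\in[0,\mu]$,
\begin{equation}\label{eq:lastline}
u(t)-e^\epsilon u(0)\le H(z_0+\mu)-e^\epsilon H(z_0)\le\delta_\zeta(\epsilon,\mu),
\end{equation}
where the last step takes $B=[-z_0,\infty)$.\hfill$\square$

\medskip
We also justify the description of the Laplace reference given after Definition \ref{def:zeta}. One direction follows from $\delta_\zeta(\mu/\sigma,\mu)=0$. Conversely, let $\M$ be $(\mu/\sigma,0,\mu)$-private for all $\mu$, and put $u(t)=\PP(\M(\xb+tg)\in B)$ with $g\in\cG$. Unless $u$ is identically $0$ or $1$, both $\log u$ and $\log(1-u)$ are $(1/\sigma)$-Lipschitz. Then $H^{-1}\circ u$ is $1$-Lipschitz, and \eqref{eq:lastline} applies.

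\section{Proof of Proposition \ref{prop:alg}}

\subsection{Convergence and Convexity}

If all $\nu_i$ vanish, then $V_l=c/\tau$ for all $l$. Otherwise let $\Theta$ denote the map $V_l\mapsto V_{l+1}$.

Suppose $V$ is finite and convex. By (F1), $\cA_ie^{-\alpha V}$ is positive and log-concave. Its negative power is log-convex, and hence so is $B[V]$. The epigraph of $\Theta V$ is
\[
\big\{(y,v):\ \tau v>c(y),\ \ \log(\tau v-c(y))+(\alpha-1)v-\log B[V](y)\ge0\big\}.
\]
This is a superlevel set of a concave function, so $\Theta V$ is convex. The map $\Theta$ also preserves evenness.

Next, $V\le V'$ implies $B[V]\le B[V']$, and thus $\Theta V\le\Theta V'$. For a constant $M$ we have $B[V+M]=e^{(\alpha-1)M}B[V]$. Since $V_0$ is Lipschitz and each $\cA_i$ integrates over a bounded segment, $B[V_0]\le Ce^{(\alpha-1)V_0}$ for some $C$. With $M=C/\tau$,
\[
B[V_0+M]\le\tau M\,e^{(\alpha-1)(V_0+M)},
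\]
which means $\Theta(V_0+M)\le V_0+M$. Also $\Theta V_0\ge V_0$. The iterates therefore increase to an even convex $V$ with $V_0\le V\le V_0+M$.

By dominated convergence, $B[V_l]\to B[V]$ pointwise, so $\Theta V=V$. With $w=e^{-V}$, this equation reads
\begin{equation}\label{eq:EL}
c+\sum_i\nu_i\Gamma_i=\tau V,\qquad \Gamma_i:=w^{\alpha-1}\cA_i\big[(\cA_iw^\alpha)^{-(\alpha-1)/\alpha}\big].
\end{equation}
It also holds when all $\nu_i$ vanish.

\subsection{Optimality}

Fix $z\in W^\perp$, and regard $c,V,w,\Gamma_i$ as functions of $y\in W$ by evaluating them at $y+z$. This is consistent with \eqref{eq:G} because $s_i\in W$. The weight in $\cA_i$ is even, so $\int_Wu_1\cA_iu_2=\int_Wu_2\cA_iu_1$ for nonnegative $u_1,u_2$. H\"older's inequality gives
$\cA_i(pw^{\alpha-1})\le(\cA_ip^\alpha)^{1/\alpha}(\cA_iw^\alpha)^{(\alpha-1)/\alpha}$. Hence
\[
\int_Wp\,\Gamma_i=\int_W\cA_i(pw^{\alpha-1})\,(\cA_iw^\alpha)^{-(\alpha-1)/\alpha}\le G_i(p),
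\]
with equality for $p=q_z$. By \eqref{eq:EL},
\[
L_z(p)\ge\tau\int_Wp\,(V+\log p)=\lambda(z)+\tau\KL(p\,\|\,q_z),
\]
again with equality for $p=q_z$. All terms are finite for $q_z$, because $V$ is within a constant of the Lipschitz function $c/\tau$, which grows at least linearly. Finally, $\lambda$ is convex by (F1), and it is even because $V$ is. So $\lambda(z)\ge\lambda(0)$.\hfill$\square$

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}

Choose a sequence $(s_i,a_i,b_i,h_i)_{i\ge1}$ that is dense in the nonempty set
\[
\mathcal E=\big\{(s,a,b,h)\in W\times[0,\infty)^2\times(0,1]:\ \psi_P(s,a)\le b\big\}.
\]
As $c$ is even, convex and finite somewhere, $c(0)<\infty$. Convexity and growth then give $c(y)\ge|y|/C-1$ for some $C\ge1$. The functions $c_j(y)=\inf_{y'}\{c(y')+j|y-y'|\}$, $j\ge1$, are $j$-Lipschitz losses with the same lower bound. They increase pointwise to $c$.

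\subsection{Finitely Many Constraints}

Fix $j\ge2$. Put $\alpha=j$, $\tau=1/j$ and $\sigma=j^{-2}$, and let $Z=\log\int_We^{-c_1}$. We construct an even log-concave density $q^{(j)}$ on $W$ with
\begin{align}
G_i(q^{(j)})&\le C_i:=1+2h_ib_i+1/j\qquad(i\le j),\label{eq:stage1}\\
\Big(1-\frac1j\Big)\int_Wc_jq^{(j)}&\le\int c\,dP+\frac{\sqrt m+2r\log j+Z}{j}.\label{eq:stage2}
\end{align}

\noindent\emph{A competitor.} Let $\tilde p$ be the density of $P*\mathcal N(0,\sigma^2\mathbf I_m)$. Write $\tilde p(y+z)=\pi(z)p_z(y)$, where $\pi$ is the marginal on $W^\perp$ and $p_z$ is the conditional density on $W$. If $W=\R^m$, integration over $W^\perp$ means evaluation at $0$. Each $p_z$ is a mixture of Gaussian densities, so $p_z\le\sigma^{-r}$.

Differentiating $e^{-at}\tilde p(x\pm ts)$ in $t$ gives, for $x\in\R^m$,
\[
\sup_{|t|\le h}e^{-a|t|}\tilde p(x+ts)\le\tilde p(x)+\sum_\pm\int_0^h(\pm\partial_s\tilde p-a\tilde p)_+(x\pm vs)\,dv .
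\]
For $(s,a,h)=(s_i,a_i,h_i)$, the left side dominates $(\cA_i\tilde p^\alpha)^{1/\alpha}(x)$. Integrate over $\R^m$, and use \eqref{eq:psidens}, Lemma \ref{lem:profile} and the symmetry of $P$. This yields
\begin{equation}\label{eq:Gupper}
\int_{W^\perp}G_i(p_z)\,\pi(z)\,dz=\int_{\R^m}(\cA_i\tilde p^\alpha)^{1/\alpha}\le1+2h_ib_i<C_i .
\end{equation}

\noindent\emph{Multipliers.} Let $\mathcal P$ be the convex set of probability densities on $W$ with finite first moment, finite entropy and finite $G_1,\dots,G_j$. Each $G_i$ is convex by Minkowski's inequality. The functional $J(p)=\int_Wc_jp+\tau\int_Wp\log p$ is convex as well. Gibbs' inequality gives $\int p\log p\ge-\int c_1p-Z$, and so
\begin{equation}\label{eq:gibbs}
J(p)\ge(1-\tau)\int_Wc_jp-\tau Z .
\end{equation}
The marginal $\int p_z\pi(z)\,dz$ belongs to $\mathcal P$ and satisfies $G_i<C_i$, by \eqref{eq:Gupper} and Minkowski's integral inequality. Thus (F3) applies and provides weights $\nu_i$. Apply Proposition \ref{prop:alg} with these weights and the loss $c_j$. Since $q_0\in\mathcal P$, the constrained infimum is
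\begin{equation}\label{eq:Jstar}
J^\star=\lambda(0)-\sum_i\nu_iC_i .
\end{equation}
By \eqref{eq:ground}, $\lambda(0)\le L_z(p_z)$ for almost every $z$. Average this with respect to $\pi$, and use $p_z\le\sigma^{-r}$ and \eqref{eq:Gupper}. We obtain
\begin{equation}\label{eq:Jbound}
J^\star\le\int_{\R^m}c_j\tilde p+\tau r\log(1/\sigma)\le\int c\,dP+\frac{\sqrt m+2r\log j}{j}.
\end{equation}

\noindent\emph{The density $q_0$ is feasible.} Take $p^{(l)}\in\mathcal P$ with $G_i(p^{(l)})\le C_i$ and $J(p^{(l)})\to J^\star$. By \eqref{eq:ground} and \eqref{eq:Jstar},
\[
\tau\KL(p^{(l)}\,\|\,q_0)\le L_0(p^{(l)})-\lambda(0)\le J(p^{(l)})-J^\star\to0 .
\]
By Pinsker's inequality, $p^{(l)}\to q_0$ in $L^1$, and hence almost everywhere along a subsequence. Fatou's lemma, applied first in $t$ and then in $y$, gives $G_i(q_0)\le C_i$. Together with \eqref{eq:gibbs}, it also gives $(1-\tau)\int c_jq_0\le J^\star+\tau Z$. In view of \eqref{eq:Jbound}, the density $q^{(j)}:=q_0$ satisfies \eqref{eq:stage1} and \eqref{eq:stage2}.

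\subsection{Passage to the Limit}

By \eqref{eq:stage2} and $c_j\ge c_1$, the laws $q^{(j)}$ are tight. Along a subsequence they converge weakly to a symmetric law $Q$ on $W$, which is log-concave by (F2). For each $l$,
\[
\int c_l\,dQ\le\liminf_j\int_Wc_jq^{(j)}\le\int c\,dP .
\]
Monotone convergence gives $\int c\,dQ\le\int c\,dP$.

It remains to bound the profile. Fix $i$ and write $(s,a,b,h)$ for the $i$-th quadruple. For $j\ge\max\{i,2\}$, put $t=h-h/j$ and
\[
\bar q(y)=\frac j{2h}\int_{-h/j}^{h/j}q^{(j)}(y+vs)\,dv .
\]
This is an even log-concave density. Restrict the integral defining $\cA_i$ to the interval of radius $h/j$ around $0$, $t$ or $-t$, and apply Jensen's inequality. As $\alpha=j$, we get
\[
\big(\cA_i(q^{(j)})^\alpha\big)^{1/\alpha}(y)\ge j^{-1/j}e^{-ah/j}\max\big\{\bar q(y),\ e^{-at}\bar q(y+ts),\ e^{-at}\bar q(y-ts)\big\}.
\]
Since $\bar q(y+ts)\,\bar q(y-ts)\le\bar q(y)^2$, at most one of the last two entries exceeds the first. The maximum thus equals $\bar q(y)+\sum_\pm(e^{-at}\bar q(y\pm ts)-\bar q(y))_+$. The two summands have the same integral because $\bar q$ is even. By \eqref{eq:stage1},
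\[
1+2\int_W\big(e^{-at}\bar q(y-ts)-\bar q(y)\big)_+dy\le j^{1/j}e^{ah/j}\,(1+2hb+1/j).
\]
For $\phi\in\cT$, the integral is at least $e^{-at}\int_W\phi(y+ts)\bar q(y)\,dy-\int_W\phi\bar q$. Along the subsequence, $\bar q\to Q$ weakly and $t\to h$. Since $\phi$ is Lipschitz, we conclude that
\begin{equation}\label{eq:limit}
e^{-ah}\int\phi(y+hs)\,dQ(y)-\int\phi\,dQ\le hb .
\end{equation}
Both sides are continuous in $(s,a,b,h)$, so \eqref{eq:limit} holds on all of $\mathcal E$. Divide by $h$ and let $h\downarrow0$. This gives $\int(\partial_s\phi-a\phi)\,dQ\le b$ whenever $s\in W$ and $\psi_P(s,a)\le b$, as required.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:avg}
Let $\M$ have risk $R<\infty$. There is a symmetric noise $\gamma$ with $\E c(\gamma)\le R$ such that $\Fb\xb+\gamma$ is $(\epsilon,\delta,\mu)$-private for every triple for which $\M$ is.
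\end{lemma}

\noindent\emph{Proof.} Let $X_l$ be uniform on a ball of radius $l$ in $\Cd$, and let $P_l$ be the law of $\M(X_l)-\Fb X_l$. Then $\int c\,dP_l\le R$. So a subsequence converges weakly to a law $P$, and $\int c\,dP\le R$ by lower semicontinuity.

Suppose $\M$ is $(\epsilon,\delta,\mu)$-private. Let $g\in\cG$, $s=\Fb g$, $t\in[0,\mu]$ and $\xb'=\xb-tg$. For $\phi\in\cT$,
\[
\E\phi(\M(\xb)-\Fb\xb+ts)=\E\phi(\M(\xb)-\Fb\xb')\le e^\epsilon\,\E\phi(\M(\xb')-\Fb\xb')+\delta .
\]
Average over $\xb=X_l$. The total variation distance between $X_l$ and $X_l-tg$ tends to zero, so $P$ satisfies \eqref{eq:test}. Since $\cS=-\cS$, so does the reflection of $P$. The average of $P$ and its reflection is the required law.\hfill$\square$

\subsection{Proof of Sufficiency and Necessity}

Sufficiency follows from Theorem \ref{thm:cond}.

For necessity, take $\zeta$-private mechanisms with risks at most $R+1/l$, and apply Lemma \ref{lem:avg} to each. The resulting symmetric laws are tight, and \eqref{eq:test} passes to weak limits. We obtain a symmetric law $P$ with $\int c\,dP\le R$ whose additive mechanism is $\zeta$-private. By Theorem \ref{thm:cond}, $P$ satisfies \eqref{eq:cond}.

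Proposition \ref{prop:compare} now gives a symmetric log-concave law $Q$ on $W$ that satisfies \eqref{eq:cond} and has $\int c\,dQ\le R$. By symmetry, $Q$ has an even log-concave density on a linear subspace $W'\subseteq W$. Since $\psi_\zeta$ is finite, Lemma \ref{lem:profile}(c) shows that $\cS\subseteq W'$. Hence $W'=W$, and we take $\eta=\bar\Lambda^\dag\gamma$ with $\gamma\sim Q$.\hfill$\square$

\section{Proof of Theorem \ref{thm:single}}

Replacing $\cG$ by $\mu\cG$, we may assume $\mu=1$. Put $b=\delta/\omega\le\delta$.

\subsection{Existence and Privacy}

By \eqref{eq:psidens}, condition \eqref{eq:single} holds for i.i.d.\ Laplace noise of large scale if $\epsilon>0$, and for Gaussian noise of large variance if $\delta>0$. By Lemma \ref{lem:profile}, the laws satisfying \eqref{eq:single} form a convex, weakly closed set that is invariant under reflection. By tightness, $\E\|\gamma\|^k$ has a symmetric minimizer in this set. Proposition \ref{prop:compare} and Lemma \ref{lem:profile}(c) turn it into a minimizer $\gamma^\star$ of the stated form. Inequality \eqref{eq:ode} with $a=\epsilon$ gives $u(t)\le e^\epsilon u(0)+\delta$ for $t\in[0,1]$, so $\M^\star$ is private.

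\subsection{A Smoothing Lemma}

The next lemma converts a single privacy budget into a bound on the profile. Its proof adapts the classical device of splitting a density into a regular part and a remainder whose convolution powers are small.

\begin{lemma}\label{lem:smooth}
Let the law $P$ satisfy \eqref{eq:test} with $\mu=1$. Let $q$ be a $C^1$ probability density on $\R^m$ with integrable gradient and with $\psi_q(s,\beta)\le\chi$ for all $s\in\cS$. Then for every integer $N\ge2$ and every $s\in\cS$,
\[
\psi_{P*q^{*N}}(s,\ \epsilon+\beta^N)\le b+(\beta+2\chi)^N-\beta^N .
\]
\end{lemma}

\noindent\emph{Proof.} Fix $s\in\cS$. Let $U$ be the law of $ts$, where $t$ has density $e^{\epsilon(1-t)}/\omega$ on $[0,1]$. For $\phi\in\cT$ and $u(t)=\int\phi(y+ts)\,dP(y)$,
\begin{equation}\label{eq:PU}
\int(\partial_s\phi-\epsilon\phi)\,d(P*U)=\frac1\omega\int_0^1e^{\epsilon(1-t)}(u'-\epsilon u)\,dt=\frac{u(1)-e^\epsilon u(0)}\omega\le b .
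\end{equation}

We show that a large part of $q$ has $U$ as a convolution factor. The functions $\rho_\pm=(\mp\partial_sq-\beta q)_+$ have integrals at most $\chi$. Put
\[
\rho(y)=\int_0^1\big(\rho_+(y+vs)+\rho_-(y-vs)\big)\,dv,\qquad\text{so that}\qquad\int\rho\le2\chi .
\]
The derivative of $e^{\beta v}q(y\pm vs)$ in $v$ is at least $-e^{\beta v}\rho_\pm(y\pm vs)$. Hence
\[
\min_{|t|\le1}q(y+ts)\ge(1-\beta)q(y)-\rho(y).
\]
Let $\underline q(y)=\min_{0\le t\le1}q(y+ts)$. Then $(U*\underline q)(y)$ lies between $\min_{|t|\le1}q(y+ts)$ and $q(y)$. Therefore
\[
q=U*\underline q+w,\qquad 0\le w\le\beta q+\rho .
\]
Expanding $N-1$ of the factors of $q^{*N}$ gives
\[
P*q^{*N}=P*U*w_1+P*w^{*(N-1)}*q,\qquad\text{where } w_1\ge0,\ \int w_1\le1 .
\]
Integrate $\partial_s\phi-\epsilon\phi$ against both terms. By \eqref{eq:PU}, applied to the translates of $\phi$, the first contributes at most $b$. In the second, drop $-\epsilon\phi$, integrate by parts, and use $-\partial_sq\le\beta q+\rho_+$. Its contribution is then at most
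\[
\int\phi\cdot\Big(P*(\beta q+\rho)^{*(N-1)}*(\beta q+\rho_+)\Big)\le\beta^N\int\phi\cdot(P*q^{*N})+(\beta+2\chi)^N-\beta^N .
\]
Here each term containing $\rho$ or $\rho_+$ has been bounded by its total mass. Taking the supremum over $\phi$ proves the lemma.\hfill$\square$

\subsection{Proof of the Error Bounds}

Let $\M$ be $(\epsilon,\delta,1)$-private. We may assume $\err(\M)<\infty$. Let $\gamma\sim P$ be the noise given by Lemma \ref{lem:avg} for $c=\|\cdot\|^k$, and write $E^\star=\err(\M^\star)$.

Let $q$ be the density of the sum of $e\theta\gamma^\star$ and an independent $\mathcal N(0,\sigma^2\mathbf I_m)$ vector. By Lemma \ref{lem:profile}, it satisfies the hypothesis of Lemma \ref{lem:smooth} with
\[
\beta=\frac\epsilon{e\theta},\qquad\chi=\frac b{e\theta},\qquad\beta+2\chi\le\frac1e .
\]
Put $\xi=2Ne^{-N}/\theta$. Then
\[
\beta^N\le\beta e^{1-N}\le\xi\epsilon,\qquad(\beta+2\chi)^N-\beta^N\le2\chi Ne^{1-N}=\xi b .
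\]
Let $Y_1,\dots,Y_N\sim q$ be independent of each other and of $\gamma$. By Lemmas \ref{lem:smooth} and \ref{lem:profile}(b), the noise $(1+\xi)(\gamma+Y_1+\dots+Y_N)$ satisfies \eqref{eq:single}. Its error is therefore at least $E^\star$. Using the triangle inequality and letting $\sigma\downarrow0$, we get
\[
\frac{E^\star}{1+\xi}\le\err(\M)+Ne\theta E^\star .
\]
Take $N=\lceil2\log(1/\theta)\rceil$. Then $2\le N\le2\log(e/\theta)$ and $\xi\le2N\theta$. Hence $\err(\M)\ge(1-(2+e)N\theta)E^\star$, which implies \eqref{eq:gap1}.

In the Euclidean case with $k=2$, the summands are centered, so their second moments add:
\[
\frac{(E^\star)^2}{(1+\xi)^2}\le\err(\M)^2+Ne^2\theta^2(E^\star)^2 .
\]
Take $N=\lceil3\log(1/\theta)\rceil\le3\log(e/\theta)$, so that $\xi\le2N\theta^2$. Then $\err(\M)^2\ge(1-(4+e^2)N\theta^2)(E^\star)^2$, which implies \eqref{eq:gap2}.\hfill$\square$

\section{Proof of Proposition \ref{prop:norm}}

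Let $V'$ be continuous on $W$ with $e^{-V'}$ integrable. The corresponding noise is $\zeta$-private exactly when $|V'(y+ts)-V'(y)|\le|t|$ for all $y$, $t$ and $s\in\cS$. This says that $V'$ is $1$-Lipschitz for $\|\cdot\|_K$. Let $R$ be the optimal risk. Every such $V'$ satisfies
\begin{equation}\label{eq:vari}
\int_W(c-R)\,e^{-V'}\ge0,
\end{equation}
with equality for $V'=V$.

The set $\Omega=\{y\in W:c(y)\le R\}$ is compact and nonempty. Define
\[
V'(y)=\min_{y'\in\Omega}\big\{V(y')+\|y-y'\|_K\big\}.
\]
This function is $1$-Lipschitz, is at least $V$, and equals $V$ on $\Omega$. Since $c-R>0$ outside $\Omega$, inequality \eqref{eq:vari} forces $V'=V$. But $V'-\|\cdot\|_K$ is bounded and $V$ is homogeneous, so $V=\|\cdot\|_K$.

Now write $\|\cdot\|_K=\max_i\ell_i$, with one linear form for each facet. Let $\Omega_1$ be the cone over the first facet, and put $V^t=\max\{\ell_1+t,\ell_2,\ell_3,\dots\}$. Each $V^t$ is $1$-Lipschitz. By dominated convergence,
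\[
\frac d{dt}\Big|_{t=0}\int_W(c-R)\,e^{-V^t}=-\int_{\Omega_1}(c-R)\,e^{-V}.
\]
By \eqref{eq:vari}, this derivative vanishes. So the conditional mean of $c$ on $\Omega_1$ is $R$. Conditionally on $\Omega_1$, the noise is a uniform point of the facet multiplied by an independent $\mathrm{Gamma}(r,1)$ variable. The average of $c$ over the facet is thus $R$ divided by the $k$-th moment of that variable. The same argument applies to every facet.\hfill$\square$

\end{document}
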